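# The Memory Cost of Scale Invariance: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known online learners whose regret bounds survive every linear change of coordinates store a covariance matrix. We ask how much of this matrix is needed, counting the real numbers that a learner carries between trials, each at unlimited precision. For i.i.d. data in $\mathbb R^d$ the answer is $d^2/4+O(d)$. With fewer than $\lfloor d^2/4\rfloor$ numbers, for every horizon there is a noiseless Gaussian problem on which the learner does essentially no better than a constant. With $2d+2$ more, sublinear regret is possible uniformly over all distributions. For arbitrary sequences the answer doubles to $d^2/2+O(d)$. With fewer than $\binom d2$ numbers, the regret is linear on a sequence where the algorithm of Kotłowski (2017) has regret $\tilde O(\sqrt{dT})$. Both lower bounds allow randomization, and neither requires the learner itself to be invariant.

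**Keywords:** online learning, scale invariance, memory lower bounds, second-order methods, regret bound.

## 1 Introduction

An online learner is *scale-invariant* if multiplying all instances $x_t\in\mathbb R^d$ by one invertible matrix leaves its predictions unchanged. For convex Lipschitz losses, Kotłowski (2017) gave such a learner which guarantees, for every comparator $u$,

$$\mathrm{regret}_T(u)\le O\Big(\|u\|_{S_T}\sqrt{\log(1+\|u\|_{S_T}^2)+\Gamma_T}\Big)+1. \tag{1}$$

Here $S_t=\sum_{s\le t}x_sx_s^\top$, $\|u\|_S^2=u^\top Su$ and $\Gamma_T=\sum_t x_t^\top S_t^\dagger x_t$. (His $\Gamma_T$ has additional weights in $[0,1]$, which we drop.) No condition number appears in (1). For example, exchangeability gives $\mathbb E\,\Gamma_T\le d(1+\log T)$ for every i.i.d. source.

His algorithm stores $S_t$, whereas gradient descent stores only $d$ numbers. Is the whole matrix needed for a guarantee that ignores the coordinate system? We show that the answer depends on how the data arrive. The least number of real registers that permits sublinear regret of this kind is as follows.

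| Data | Necessary | Sufficient |
|---|---|---|
| i.i.d. | $\lfloor d^2/4\rfloor$ (Theorem 4) | $\lfloor d^2/4\rfloor+2d+2$ (Theorems 5 and 7) |
| arbitrary | $\binom d2$ (Theorem 9) | $\binom d2+2d+1$ (Kotłowski, 2017) |

Thus half of the matrix can be discarded for i.i.d. data, and essentially none of it in general.

Both numbers are geometric. The first is the dimension of the set of $\lfloor d/2\rfloor$-dimensional subspaces of $\mathbb R^d$. In Section 3 we show that a learner must hold that much information at some moment if it is to notice that the data lie on a hyperplane, however many examples it sees. The second is the dimension of the set of complete flags of subspaces. In Section 4 an adversary places each level of a flag at a different scale, and only afterwards decides which level matters.

### 1.1 Related work

Learners invariant under all linear maps were given by Luo et al. (2016), Kotłowski (2017) and Cutkosky (2020), and all maintain a full matrix. Invariance under rescaling of single features needs only $O(d)$ numbers (Kotłowski, 2017; Kempka et al., 2019; Mhammedi and Koolen, 2020). Kempka et al. remark that full invariance leads to second-order methods, without proving a lower bound. The impossibility results of Kotłowski (2017) and Chen et al. (2026) hold for unlimited memory and arise when $\Gamma_T$ is large. In our hard instances it is logarithmic in $T$.

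The closest lower bounds count bits. Clarkson and Woodruff (2009) and Dagan et al. (2019) prove quadratic bounds for streaming linear algebra and linear prediction, the latter by packing a Grassmannian. For random examples, Raz (2016) shows that learning parities needs quadratic memory or exponentially many samples. For Gaussian regression to accuracy $\epsilon$, Sharan et al. (2019) show that $d^2/4$ bits force $\Omega(d\log\log(1/\epsilon))$ samples. OpenAI (2026) obtains $\Omega_A(d\log(1/\epsilon))$ samples with $Ad^2$ bits, for every fixed $A$.

Those results are quantitative in the precision, while ours do not estimate the condition number at which a learner fails. On the other hand, they do not cover registers of unlimited precision, and they do not locate either of our thresholds.

Counting real numbers under a regularity assumption follows Abelson (1980). Our first lower bound tracks the linear equations known to the learner, as Raz does. The sharp constant comes from Lemma 2. Our second lower bound combines binary search with an indexing argument of the kind used by Clarkson and Woodruff.

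## 2 Problem Setup

Let $d\ge2$. In trial $t=1,\dots,T$ the learner sees $x_t$, predicts $\hat y_t\in\mathbb R$, and then sees $y_t$. The loss $\ell(y,\hat y)$ is nonnegative, convex and 1-Lipschitz in $\hat y$, and

$$\mathrm{regret}_T(u)=\sum_{t=1}^T\big(\ell(y_t,\hat y_t)-\ell(y_t,u^\top x_t)\big).$$

For i.i.d. data we write $\|u\|_\Sigma^2=\mathbb E(u^\top x)^2$.

A *learner with $m$ registers* has a state $z_t\in\mathbb R^m$ and acts by

$$\hat y_t=P_t(z_{t-1},x_t),\qquad z_t=F_t(z_{t-1},x_t,y_t).$$

The initial state and the maps may depend on $T$ and on a random seed, and are jointly measurable. The seed and all scratch space used within a trial are free.

Some regularity is needed, since interleaving digits packs any number of reals into one. We require that, for each seed and label $y$, the maps $P_t$ and $F_t(\cdot,\cdot,y)$ be *definable*. This means that their graphs are described by finite formulas built from real constants, $+,\times,\exp,<$, logical connectives and quantifiers over the reals.

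This class covers finite programs with arithmetic, branching, logarithms, pseudoinverses, eigendecompositions and exact minimization of definable functions. Discontinuities are allowed, and any finite number of bits fits in one register. Our algorithms are definable whenever the subderivative of the loss is, as for the hinge, logistic and absolute losses. We use definability only through the fact that these sets form an o-minimal structure (Wilkie, 1996).

The table above refers to the hinge loss. It asks for learners, one for each $T$, whose expected regret is $o(T)$ for every fixed $B$:

- in the first row, uniformly over all distributions and all $u$ with $\|u\|_\Sigma\le B$;
- in the second row, uniformly over all sequences with $\Gamma_T\le B\log T$ and all $u$ with $\|u\|_{S_T}\le B\sqrt T$.

## 3 Independent Examples

### 3.1 Motivation

A $k$-dimensional subspace of $\mathbb R^d$ has $k(d-k)$ free entries in reduced echelon form. So if the instances lie on an unknown hyperplane, Gaussian elimination finds it while storing at most $\lfloor d^2/4\rfloor$ entries. One might hope to do better by using many more examples, combining them into sparse or structured equations that are cheap to store. We first show that this saves nothing. We then show that repeatedly finding hyperplanes is enough for learning.

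### 3.2 Lower bound

We use a dimension calculus that behaves like entropy. Fix the seed and all labels, so that the learner involves finitely many real constants, including $z_0$. An object is *definable over* a tuple $c$ if its formula uses only these constants and the entries of $c$. Let $\dim(a\mid c)$ be the least dimension of a set that is definable over $c$ and contains $a$. Subspaces are treated as tuples through their projection matrices, and $\operatorname{rk}U$ denotes the linear dimension of $U$.

The following facts are standard; see Appendix A.

**Lemma 1.**

(a) *We have $\dim(a,a'\mid c)=\dim(a\mid c)+\dim(a'\mid a,c)$. The last term is zero if $a'$ is definable over $(a,c)$. Further conditioning cannot increase dimension.*

(b) *For fixed $c$, almost every $a\in\mathbb R^n$ has $\dim(a\mid c)=n$.*

(c) *There is a $C^1$ manifold $X\ni a$ of dimension $\dim(a\mid c)$, definable over $c$. Every set that is definable over $c$ and contains $a$ contains a neighbourhood of $a$ in $X$. Hence the germ of $X$ at $a$ is unique; we call it $\mathrm{Loc}(a\mid c)$.*

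(d) *If a map $f$ is definable over $c$ and defined at $a$, it restricts to a $C^1$ submersion from $\mathrm{Loc}(a\mid c)$ to $\mathrm{Loc}(f(a)\mid c)$. Its fibre through $a$ is $\mathrm{Loc}(a\mid f(a),c)$.*

Put $V=\mathbb R^{d-1}$ and $J=\lfloor d/2\rfloor$, and fix $b\in V$. Call a subspace $U\subseteq V$ *free* if it lies in a subspace $W$ of rank $J$ with

$$\dim(W\mid b)=J(d-1-J).$$

This is the dimension of the whole Grassmannian. The zero subspace is free, and so is every subspace of a free subspace. The key fact, proved in Appendix B, is that adding a fresh vector also preserves freeness.

**Lemma 2.** *If $U$ is free, $\operatorname{rk}U<J$ and $\dim(a\mid U,b)=d-1$, then $U+\mathbb Ra$ is free.*

It follows that a learner with few registers does not react to degenerate data.

**Lemma 3.** *Let $m<\lfloor d^2/4\rfloor$, and fix the seed and the labels. For almost every $(b,a_1,\dots,a_T)\in V^{T+1}$, the predictions, viewed as functions of the instances on all of $\mathbb R^{dT}$, are continuous at the sequence $x_t=(a_t,\,b^\top a_t)$.*

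*Proof.* By Lemma 1(b) we may assume that $(b,a_1,\dots,a_T)$ has full dimension. Let $U_t\subseteq V$ be the normal space at $b$ to $\mathrm{Loc}(b\mid z_t)$. It consists of the directions in which the state determines $b$ to first order. It is definable over $(b,z_t)$, and

$$\operatorname{rk}U_t=d-1-\dim(b\mid z_t),\qquad U_0=\{0\}.$$

*One example adds at most one direction.* Since $\dim(a_t\mid b,z_{t-1})=d-1$, the chain rule gives $\mathrm{Loc}(b\mid z_{t-1},a_t)=\mathrm{Loc}(b\mid z_{t-1})$. Apply Lemma 1(d) on this germ to the map $b'\mapsto a_t^\top b'$. Its fibre $\mathrm{Loc}(b\mid z_{t-1},x_t)$ has normal space $U_{t-1}+\mathbb Ra_t$. The fibre lies in $\mathrm{Loc}(b\mid z_t)$, because $z_t$ is definable over $(z_{t-1},x_t)$. Hence

$$U_t\subseteq U_{t-1}+\mathbb Ra_t. \tag{2}$$

*The rank stays below $J$.* Otherwise, let $t$ be the first time at which it reaches $J$. By (2) and Lemma 2, the subspaces $U_0,\dots,U_t$ are all free. Thus $\dim(z_t\mid b)\ge\dim(U_t\mid b)=J(d-1-J)$. The chain rule now gives

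$$m\ge\dim(z_t)=\dim(z_t\mid b)+\dim(b)-\dim(b\mid z_t)\ge J(d-1-J)+J=\lfloor d^2/4\rfloor,$$

a contradiction.

*Each instance has full dimension given the state.* The subspace $U_{t-1}$ is proper and definable over $(b,a_1,\dots,a_{t-1})$, so it does not contain $a_t$. The map $b'\mapsto a_t^\top b'$ therefore has rank one on $\mathrm{Loc}(b\mid z_{t-1},a_t)$. By Lemma 1(d), $\dim(b^\top a_t\mid z_{t-1},a_t)=1$, and so $\dim(x_t\mid z_{t-1})=d$.

Consequently, $\mathrm{Loc}(z_{t-1},x_t)$ is the germ of $\mathrm{Loc}(z_{t-1})\times\mathbb R^d$. On this germ $P_t$ and $F_t$ are continuous, and $F_t$ takes values in $\mathrm{Loc}(z_t)$. By induction on $t$, every sufficiently small perturbation of the instances leaves the state in $\mathrm{Loc}(z_t)$. The perturbed states and predictions converge to the original ones as the perturbation vanishes. ∎

We now hide the signal in such a perturbation. Fix any joint law of $(\xi,y)$ with $\xi\sim N(0,1)$. Let $\ell_0=\inf_c\mathbb E\,\ell(y,c)<\infty$ be the risk of the best constant.

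**Theorem 4.** *Consider any learner with $m<\lfloor d^2/4\rfloor$ registers, any $T$ and any $\delta>0$. There are a nonsingular $\Sigma$ and a vector $u$ with $\|u\|_\Sigma=1$ for which the following holds. If the examples are i.i.d., with $x_t\sim N(0,\Sigma)$ and $y_t$ drawn from the law of $y$ given $\xi=u^\top x_t$, then*

$$\mathbb E\sum_{t=1}^T\ell(y_t,\hat y_t)\ge T\ell_0-\delta.$$

*Proof.* Draw $b,a_1,\dots,a_T\sim N(0,I_{d-1})$ and the pairs $(\xi_t,y_t)$, all independently. Set

$$x_t=(a_t,\ b^\top a_t+\epsilon\xi_t),\qquad u=(-b,1)/\epsilon.$$

Given $b$, this is a problem of the stated form for every $\epsilon>0$. Let $\epsilon\to0$ along a sequence. By Lemma 3 and Fubini's theorem, $\hat y_t$ converges almost surely to the prediction made at $\epsilon=0$. That prediction is independent of $y_t$, so its expected loss is at least $\ell_0$. Fatou's lemma gives the claim for some $\epsilon$ on average over $b$, and hence for some $b$. ∎

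For the hinge loss and $y=\operatorname{sign}\xi$, we have $\ell_0=1$, while $u$ has risk $\mathbb E(1-|\xi|)_+<0.4$. The expected regret can therefore be made at least $T/2$.

If the learner is scale-invariant, its predictions do not depend on $b$ or $\epsilon>0$. It then fails even on standard Gaussian instances labelled by their last coordinate.

### 3.3 The algorithm

We replace the inverse covariance matrix by a random rank-one matrix $\phi\phi^\top$, computed from fresh data by elimination. Write $[a]_M$ for $a$ clipped to $[-M,M]$.

> **Algorithm 1.** The parameters are an even batch size $n$, a step size $\eta$, clipping levels $M$ and $M'$, and a distribution of $r\in\{1,\dots,d\}$.
>
> Start with $w=0$. Work in phases, each consisting of $d+1$ batches of $n$ trials and one final trial. Throughout a phase, predict $\hat y=[w^\top x]_M$. In each phase:
>
> 1. Draw $r$. For $i=1,\dots,r$, form $v_i=n^{-1/2}\sum_{s\in\text{batch }i}\gamma_sx_s$, with independent $\gamma_s\sim N(0,1)$.
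> 2. If $v_1,\dots,v_r$ are linearly independent, let $p$ be the vector in their span with $p^\top v_r=1$ and $p^\top v_i=0$ for $i<r$. Otherwise let $p=0$.
> 3. On batch $d+1$, compute $\mu=\big(\frac1n\sum_s(p^\top x_s)^2\big)^{1/2}$. Put $\phi=p/\mu$, or $\phi=0$ if $\mu=0$.
> 4. On the final example $(x,y)$, take $g\in\partial_{\hat y}\ell(y,\hat y)$ and set $w\leftarrow w-\eta g\,[\phi^\top x]_{M'}\,\phi$.
>
> After $K$ phases, predict $0$ in any remaining trials.

The vectors $v_i$ need not be kept. Indeed $p=v_\perp/\|v_\perp\|^2$, where $v_\perp$ is the component of $v_r$ orthogonal to $\operatorname{span}(v_1,\dots,v_{r-1})$. We store:

- the current span in reduced echelon form, in at most $\lfloor d^2/4\rfloor$ registers;
- $w$, and either the running sum or $p$, in $2d$ registers;
- the sum of squares, and one integer encoding $r$, the pivots and any dependence found.

The total is $\lfloor d^2/4\rfloor+2d+2$.

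Let $w_k$ be the weight vector in phase $k$, and let $(X_k,Y_k)$ be the final example of that phase, with subderivative $g_k$. The vector $\phi_k$ is independent of $(w_k,X_k,Y_k,g_k)$. All trials of a phase have the same expected excess loss, so it suffices to analyze the final ones.

First take $r=d$. If all instances are multiplied by $A$, then $p$, $\phi$ and $w$ are multiplied by $A^{-\top}$. The algorithm is therefore scale-invariant for every seed, and for Gaussian instances we may assume $\Sigma=I$.

Take also $n=6$ and $M=M'=\infty$. Then $\phi=\theta/\zeta$, where $\theta$ is uniform on the sphere and $6\zeta^2\sim\chi_6^2$ is independent of $\theta$. It follows that

$$\mathbb E\,\phi\phi^\top=\frac{3}{2d}I,\qquad \mathbb E\big[(\phi^\top X_k)^2\|\phi\|^2\big]=\frac92.$$

Expanding $\|w_{k+1}-u\|^2$ and summing over phases gives

$$\frac{3\eta}{d}\sum_{k=1}^K\mathbb E\big[g_kX_k^\top(w_k-u)\big]\le\|u\|^2+\frac92\eta^2K.$$

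By convexity, the $k$-th summand bounds the excess loss per trial in phase $k$. Choose $K=\lfloor T/(6d+7)\rfloor$ and, if $K\ge1$, $\eta=K^{-1/2}$. At most $\min\{T,6d+7\}$ trials remain, and each costs at most $\|u\|_\Sigma$ in expectation. This proves the following counterpart to Theorem 4.

**Theorem 5.** *With these parameters, Algorithm 1 is scale-invariant and uses $\lfloor d^2/4\rfloor+2d+2$ registers. For i.i.d. examples with $x_t\sim N(0,\Sigma)$, any nonsingular $\Sigma$, any conditional law of the labels and any $u$,*

$$\mathbb E\,\mathrm{regret}_T(u)\le O\big(d^{3/2}(1+\|u\|_\Sigma^2)\sqrt T\big).$$

A general distribution may have heavy tails, rare directions or mass on proper subspaces. To handle it, draw $r$ uniformly, let $n$ grow with $T$, and take $M'=\sqrt n$. Define

$$\psi(x)=[\phi^\top x]_{\sqrt n},\qquad \kappa(x,x')=\mathbb E[\psi(x)\psi(x')],\qquad R=2(d+1)^2,$$

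where the expectation is over $\phi$. Let $\|\cdot\|_\kappa$ be the norm of the reproducing kernel Hilbert space of $\kappa$.

**Lemma 6.** *Let $x,x'$ be fresh independent instances from any distribution. Then*

$$\mathbb E\,\psi(x)^2\le2,\qquad \mathbb E\big[\psi(x)^2\psi(x')^2\big]\le16,\qquad \Pr\big(\psi(x)\ne\phi^\top x\big)\le1/n.$$

*Moreover, for every $u$ with $\|u\|_\Sigma<\infty$ there is a function $f$ with*

$$\|f\|_\kappa\le R^3\|u\|_\Sigma,\qquad \mathbb E|f(x)-u^\top x|\le R^3\|u\|_\Sigma/\sqrt n.$$

The proof is in Appendix C. Algorithm 1 can now be analyzed as gradient descent with one random feature per step, in the manner of Dai et al. (2014). Appendix D gives the parameters and proves the following bound.

**Theorem 7.** *With parameters depending only on $d$ and $T$, Algorithm 1 uses $\lfloor d^2/4\rfloor+2d+2$ registers and satisfies, for every i.i.d. source and every $u$ with $\|u\|_\Sigma<\infty$,*

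$$\mathbb E\,\mathrm{regret}_T(u)\le O\big(d^7(1+\|u\|_\Sigma^2)\,T^{11/12}\big).$$

*The implied constant is absolute.*

This bound is independent of the coordinate system, although phases with $r<d$ make the predictions depend on it. We have not optimized the exponents.

## 4 Arbitrary Sequences

Algorithm 1 can afford to forget the geometry of the data, because later examples reveal it again. An adversary may reveal it only once.

### 4.1 Lower bound

We need the following bound on the number of behaviours of a definable family (Basu, 2010; Aschenbrenner et al., 2016).

**Lemma 8.** *Let $E\subseteq\mathbb R^m\times\mathbb R^l$ be definable. There is a constant $C$ such that, for any $Q\ge1$ points $q_1,\dots,q_Q\in\mathbb R^l$, the vector $(\mathbf 1[(z,q_i)\in E])_{i\le Q}$ takes at most $CQ^m$ values as $z$ ranges over $\mathbb R^m$.*

Let $D=\binom d2$, and let $H_2$ be the binary entropy function.

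**Theorem 9.** *Let $m<D$, and define $\rho\in(0,1/2]$ by $H_2(\rho)=1-m/D$. For every $T>2d$ and every learner with $m$ registers, there are a fixed sequence with labels $\pm1$ and a comparator $u$ such that, for the hinge loss,*

$$\Gamma_T\le2d+\log(3T),\qquad \|u\|_{S_T}\le3\sqrt T,\qquad \mathbb E\,\mathrm{regret}_T(u)\ge\rho T-4d.$$

*Proof.* Put $N=T-2d$, and let $L$ be a large multiple of $N$. For every pair $i<j$, draw independent uniform signs $\sigma_{ij,1},\dots,\sigma_{ij,L}$. Define

$$\theta_{ij}^{(s)}=\sum_{q\le s}\sigma_{ij,q}3^{-q},\qquad p_j=e_j+\sum_{i<j}\theta_{ij}^{(L)}e_i.$$

Let $v_1,\dots,v_d$ be the dual basis, so that $p_j^\top v_l=\mathbf 1[j=l]$. Independently, choose a uniform pair $i<j$ and a uniform offset $s_0\in\{0,N,\dots,L-N\}$.

Let $\Lambda$ be large, depending on $L$. The sequence has three parts.

1. For $l=1,\dots,d$, present $\Lambda^{-l}v_l$ with label $+1$.
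2. For $l=1,\dots,d$, present $e_l$ if $l>j$ and $0$ otherwise, with label $+1$.
3. For $s=s_0+1,\dots,s_0+N$, present $\Lambda^{-j}3^s\big(e_i-\theta_{ij}^{(s-1)}e_j\big)$ with label $\sigma_{ij,s}$.

The first part does not depend on $i$, $j$ or $s_0$.

*The comparator.* Let $u=2\Lambda^jp_j$. It predicts $2$ in trial $j$ and $0$ in the other trials of the first two parts. In the third part it predicts $2c_s$, where

$$c_s=3^s\big(\theta_{ij}^{(L)}-\theta_{ij}^{(s-1)}\big),\qquad \sigma_{ij,s}c_s\in[1/2,\,3/2].$$

Its total hinge loss is therefore at most $2d$, and $\|u\|_{S_T}\le3\sqrt T$.

*The size of $\Gamma_T$.* By triangularity, $v_{j+1},\dots,v_d$ span the same space as $e_{j+1},\dots,e_d$. Hence

$$\Lambda^{-1}v_1,\ \dots,\ \Lambda^{-j}v_j,\ e_{j+1},\ \dots,\ e_d \tag{3}$$

is a basis, and all its vectors occur among the first $2d$ instances. Since $\Gamma_T$ is invariant under a change of basis, we compute in this one, where $S_{2d}\succeq I$.

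An instance of the third part has $j$-th coordinate $c_s$. For fixed $L$, its $l$-th coordinate is $O(\Lambda^{l-j})$ when $l<j$ and $O(\Lambda^{-j})$ when $l>j$. Each of the first $2d$ trials contributes at most one to $\Gamma_T$. Therefore

$$\limsup_{\Lambda\to\infty}\Gamma_T\le2d+\sum_{s=s_0+1}^{s_0+N}\frac{c_s^2}{1+\sum_{s_0<q\le s}c_q^2}\le2d+\log\Big(1+\frac{9N}4\Big).$$

There are finitely many outcomes of the random choices, so a single $\Lambda$ gives $\Gamma_T\le2d+\log(3T)$ for all of them.

*The learner's mistakes.* Fix the seed, and let $z$ be the state after trial $d$. Everything presented between that moment and the prediction of $\sigma_{ij,s}$ is determined by the *query*

$$(i,j,s,\sigma_{ij,1},\dots,\sigma_{ij,s-1}).$$

There are fewer than $D2^L$ possible queries. Let $\Pi(z)$ be the table that records, for each query, whether the learner started from $z$ would give a positive prediction.

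The horizon is fixed and the labels are binary. So a single definable set describes all pairs of a state and a continuation that lead to a positive prediction. This set does not depend on $L$ or $\Lambda$. By Lemma 8, the table has entropy $H(\Pi)\le mL+C'$ bits, with $C'$ independent of $L$.

Guess $+1$ when the prediction is positive and $-1$ otherwise. Let $\pi_L$ be the probability of a wrong guess, averaged over all $i<j$ and $s\le L$. The chain rule, Fano's inequality and concavity of $H_2$ give

$$DL=H(\sigma)\le H(\Pi)+\sum_{i<j}\sum_{s\le L}H\big(\sigma_{ij,s}\mid\Pi,\sigma_{ij,1},\dots,\sigma_{ij,s-1}\big)\le mL+C'+DL\,H_2(\pi_L).$$

Thus $\liminf_L\pi_L\ge\rho$ for every seed. By Fatou's lemma, some $L$ has $\mathbb E\,\pi_L\ge\rho-1/T$, where the expectation is over the seed.

A wrong guess costs hinge loss at least one. The expected regret is therefore at least $N(\rho-1/T)-2d\ge\rho T-4d$, and some fixed sequence attains this bound. ∎

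If the learner is scale-invariant, we may present the sequence in the basis (3). For large $\Lambda$ it then has $\|x_t\|\le2$, $\|u\|=2$ and $S_{2d}\succeq I$. Ordinary gradient descent has regret $O(\sqrt T)$ on such a sequence.

### 4.2 The matching algorithm

Algorithm 2 of Kotłowski (2017) carries the symmetric matrix $S_t$, a sum of gradients and one scalar, for a total of $\binom d2+2d+1$ registers. Its maps are definable. By (1), its regret on the sequences of Theorem 9 is $O(\sqrt{T(d+\log T)})$. Hence no learner with a guarantee of the form (1), even one weakened by arbitrary factors in $d$ and polylogarithmic factors in $T$, can save more than $2d+1$ of these registers.

## 5 Conclusions

Sublinear regret that is independent of the coordinate system requires $d^2/4+O(d)$ real numbers for i.i.d. data and $d^2/2+O(d)$ for arbitrary sequences, and these amounts suffice.

We have not determined the linear terms. We also do not know whether the rate $\sqrt T$ of Theorem 5 extends to all distributions with the same memory, or how fast the regret must grow with the condition number just below each threshold.

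## Appendix A. Proof of Lemma 1

We use $C^1$ cell decomposition (van den Dries, 1998, Chapter 7). It states that a definable set splits into finitely many $C^1$ manifolds, definable over the same parameters, on each of which a given definable map is $C^1$.

Part (a) is the additivity of o-minimal dimension (Pillay, 1988, Section 1).

For (b), only countably many sets are definable over $c$, and those of dimension less than $n$ are null.

For (c), decompose a set of least dimension containing $a$, and let $X$ be the cell containing $a$. Suppose that $Y\ni a$ is definable over $c$. The points of $Y\cap X$ outside its relative interior in $X$ form a set of smaller dimension, definable over $c$. So $a$ is not one of them.

For (d), cell decomposition and (c) show that $f$ is $C^1$ near $a$ in $X$. By (c), it maps this germ into $\mathrm{Loc}(f(a)\mid c)$, and its rank $k$ is constant near $a$.

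Consider the points of $X$ near which $f$ is $C^1$ of rank $k$. Their image is definable over $c$, contains $f(a)$, and has dimension at most $k$ by the constant rank theorem. Hence $\dim(f(a)\mid c)\le k$, so $f$ is a submersion.

By (a), the fibre near $a$ is a manifold of dimension $\dim(a\mid f(a),c)$. By (c), it contains $\mathrm{Loc}(a\mid f(a),c)$. Since the dimensions agree, the two germs coincide. ∎

## Appendix B. Proof of Lemma 2

Let $k=\operatorname{rk}U$, and let $X$ be a manifold representing $\mathrm{Loc}(U\mid b)$ inside the Grassmannian of rank-$k$ subspaces. Its tangent space at $U$ is a linear subspace $\mathcal T\subseteq\mathrm{Hom}(U,V/U)$. Consider the manifold

$$\mathcal I=\{(U',W'):\ U'\in X,\ U'\subseteq W',\ \operatorname{rk}W'=J\}.$$

It is definable over $b$ and has dimension $\dim X+(J-k)(d-1-J)$.

The tangent space of $\mathcal I$ at $(U,W)$ consists of the pairs $(\alpha,\beta)\in\mathcal T\times\mathrm{Hom}(W,V/W)$ with $\beta|_U=\alpha\bmod W$. So the projection $(U',W')\mapsto W'$ is a submersion at $(U,W)$ exactly when the natural map

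$$\mathcal T\to\mathrm{Hom}(U,V/W) \tag{4}$$

is onto. Call such a $W\supseteq U$ *transversal*.

Let $W$ witness that $U$ is free. By Lemma 1(d), the germ $\mathrm{Loc}(U,W\mid b)\subseteq\mathcal I$ projects submersively to $\mathrm{Loc}(W\mid b)$, which is open in the Grassmannian. Thus $W$ is transversal.

For fixed $U$ and $\mathcal T$, failure of (4) to be onto is an algebraic condition on $W$. The rank-$J$ subspaces containing $U$ form a connected Grassmannian of dimension $(J-k)(d-1-J)$. Since one of them is transversal, the non-transversal ones form a set that is empty or of smaller dimension. This set is definable over $(U,b)$.

Using Lemma 1(b), extend $a$ to a tuple of $J-k$ vectors that has full dimension over $(U,b)$. Let $W'$ be the span of $U$ and these vectors. Taking this span is a submersion onto the Grassmannian just described, so Lemma 1(d) gives

$$\dim(W'\mid U,b)=(J-k)(d-1-J).$$

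Hence $W'$ is transversal. Also $\dim(U,W'\mid b)=\dim\mathcal I$, so $\mathrm{Loc}(U,W'\mid b)$ is the germ of $\mathcal I$. By Lemma 1(d), $\dim(W'\mid b)$ equals the rank of the projection at $(U,W')$, which is $J(d-1-J)$. Therefore $W'$ witnesses that $U+\mathbb Ra$ is free. ∎

## Appendix C. Proof of Lemma 6

**Moments.** Condition on $p$. Put $A=(p^\top x)^2$ and $S=n\mu^2$, so that $S$ is a sum of $n$ independent copies of $A$. With the convention $0/0=0$, exchangeability gives

$$\mathbb E\frac{A}{A+S}\le\frac1{n+1},\qquad \Pr(A>S)\le\frac1{n+1}. \tag{5}$$

We have $\psi(x)^2\le2nA/(A+S)$, which proves the first bound. If $A\le S$, then $\psi(x)=\phi^\top x$ and $\mu\psi(x)=p^\top x$. This proves the third.

For the second, keep only the first half of the sum $S$ when bounding $\psi(x)^2$, and only the second half when bounding $\psi(x')^2$. Given $p$, the two upper bounds are independent, and each has mean at most $4$.

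**A good basis.** We use the exchange argument behind barycentric spanners (Awerbuch and Kleinberg, 2008). Let $v_1,\dots,v_{d+1}$ be independent batch sums as in Algorithm 1. For some $r\in\{0,\dots,d\}$, the following event has probability at least $1/(d+1)$: the vectors $v_1,\dots,v_r$ are linearly independent and their span contains $v_{r+1}$. Fix this $r$.

On this event, $v_1,\dots,v_{r+1}$ satisfy a linear relation that is unique up to scale. A vector with the largest absolute coefficient is a combination of the other $r$, with coefficients in $[-1,1]$. Those $r$ vectors are linearly independent. By exchangeability, the event

$$\mathcal E=\Big\{v_1,\dots,v_r\text{ are linearly independent and }v_{r+1}=\sum_{i\le r}c_iv_i\text{ with all }|c_i|\le1\Big\}$$

has probability at least $1/(d+1)^2=2/R$.

Use the instances of batch $r+1$ as the normalizing batch. Let $p_i,\mu_i,\psi_i$ be the quantities that the algorithm would compute if $v_i$ were listed last among $v_1,\dots,v_r$. Each $\psi_i$ has the law of $\psi$ given this value of $r$.

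Let $\mathcal G$ be the event that $v_1,\dots,v_r$ are linearly independent, their span contains the normalizing batch, and all $\mu_i\le R$. Condition on everything except the Gaussian weights of $v_{r+1}$. If either of the first two requirements fails, $\mathcal E$ has conditional probability zero. If $\mu_i>R$, then $\mathcal E$ has conditional probability at most $1/R$, because $p_i^\top v_{r+1}\sim N(0,\mu_i^2)$. Therefore

$$\pi:=\Pr(\mathcal G)\ge2/R-1/R=1/R.$$

**The approximation.** Define

$$f(x)=\frac1\pi\,\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_{i\le r}(u^\top v_i)\,\mu_i\,\psi_i(x)\Big].$$

For any square-integrable random variable $c$, the function $x\mapsto\mathbb E[c\,\psi(x)]$ has $\kappa$-norm at most $(\mathbb Ec^2)^{1/2}$. Conditioning on one value of $r$ costs a factor $\sqrt d$. Since $\mathbb E(u^\top v_i)^2=\|u\|_\Sigma^2$, we obtain

$$\|f\|_\kappa\le d^{3/2}R^2\|u\|_\Sigma\le R^3\|u\|_\Sigma.$$

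When $r=0$ we have $f=0$, and this bound is trivial.

Now let $x$ be fresh. Let $\mathcal B$ be the event that one of the following occurs:

- $(p_i^\top x)^2>n\mu_i^2$ for some $i$;
- the span of $v_1,\dots,v_r$ contains the normalizing batch but not $x$.

By (5) and exchangeability, $\Pr(\mathcal B\mid v_1,\dots,v_r)\le(d+1)/n$.

On $\mathcal G\setminus\mathcal B$, the sum in the definition of $f$ equals $\sum_i(u^\top v_i)(p_i^\top x)=u^\top x$. On $\mathcal G\cap\mathcal B$, it differs from $u^\top x$ by at most $R\sqrt n\sum_i|u^\top v_i|+|u^\top x|$. Apply the conditional probability bound to the first term and Cauchy–Schwarz to the second. This gives

$$\mathbb E|f(x)-u^\top x|\le\frac{R\|u\|_\Sigma}{\sqrt n}\Big(Rd(d+1)+\sqrt{d+1}\Big)\le\frac{R^3\|u\|_\Sigma}{\sqrt n}.\qquad∎$$

## Appendix D. Proof of Theorem 7

Let $K$ be the largest integer with $K(2(d+1)K^2+1)\le T$. If $K=0$, then $T\le2d+2$, and predicting zero satisfies the bound. Otherwise $K=\Theta((T/d)^{1/3})$, and we set

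$$n=2K^2,\qquad\eta=R^3K^{-3/4},\qquad M=R^3K^{3/4}.$$

Let $\psi_j$ be the feature built in phase $j$, and let $\hat Y_k$ be the prediction on $X_k$. Define

$$\hat f_k=-\eta\sum_{j<k}g_j\psi_j(X_j)\psi_j,\qquad f_k=-\eta\sum_{j<k}g_j\kappa(X_j,\cdot).$$

Take $f$ from Lemma 6. By convexity and $|g_k|\le1$, the excess loss on $(X_k,Y_k)$ is at most

$$g_k(f_k-f)(X_k)+|(\hat f_k-f_k)(X_k)|+|\hat Y_k-\hat f_k(X_k)|+|f(X_k)-u^\top X_k|.$$

We bound the expectations of these four terms, averaged over $k$.

1. The functions $f_k$ are gradient descent iterates in the Hilbert space of $\kappa$. Telescoping $\|f_k-f\|_\kappa^2$ and using $\mathbb E\,\kappa(X_k,X_k)\le2$ bounds the first term by $\|f\|_\kappa^2/(2\eta K)+\eta$.

2. For $j<k$, the feature $\psi_j$ is independent of the earlier phases and of $(X_j,Y_j,g_j,X_k)$. Hence $(\hat f_k-f_k)(X_k)$ is a sum of martingale differences, each with second moment at most $16\eta^2$. The second term is at most $4\eta\sqrt K$.

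3. Except with probability $K/n$, we have $w_k^\top X_k=\hat f_k(X_k)$. Also $\mathbb E\hat f_k(X_k)^2\le16\eta^2K^2$, and $|a-[a]_M|\le a^2/(4M)$ for every real $a$. The third term is at most $2MK/n+4\eta^2K^2/M$.

4. By Lemma 6, the last term is at most $R^3\|u\|_\Sigma/K$.

The sum of these bounds is $O\big(R^3(1+\|u\|_\Sigma^2)K^{-1/4}\big)$, which therefore bounds the average excess loss over the $K$ phases. The remaining $O(T/K)$ trials cost at most $\|u\|_\Sigma$ each in expectation. Substituting $R^3=O(d^6)$ and $K=\Theta((T/d)^{1/3})$ completes the proof. ∎
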